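# COERCIVITY IN MINIMAX THEOREMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noncompact minimax theorems for a function $F(x,y)$, quasiconvex and lower semi-continuous in $x\in C$, quasiconcave and upper semi-continuous in $y\in D$, usually assume that $\inf_{x\in M}F(x,\cdot)$ has a compact upper level set for some finite or compact $M\subset C$. We ask how large $M$ may be when $C$ is a closed convex set in a Banach space. If $F$ is convex in $x$ and the level lies below the sup-inf value, then every bounded $M$ will do. This minimax theorem contains the open mapping theorem. It is optimal on every closed convex subset $D$ of a Banach space, taken with the weak topology, that is not locally compact. On such a set no unbounded $M$ works, and if convexity is weakened to quasiconvexity, or the level is raised to the sup-inf value, exactly the relatively weakly compact $M$ work. As a consequence we find the pairs of closed convex sets in Banach spaces for which a theorem stated by Tuy for reflexive spaces is valid.

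## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and $D$ a nonempty convex subset of a Hausdorff topological vector space $Y$. For $F:C\times D\to\mathbb R$ put

$$\eta:=\sup_{y\in D}\inf_{x\in C}F(x,y),\qquad \gamma:=\inf_{x\in C}\sup_{y\in D}F(x,y).\tag{1}$$

Always $\eta\le\gamma$, and $F$ has a *saddle-value* when equality holds. We call $F$ a *quasisaddle function* if it is quasiconvex and lower semi-continuous (l.s.c.) in $x$, and quasiconcave and upper semi-continuous (u.s.c.) in $y$. By Sion's theorem [18], a quasisaddle function on a product of two convex sets in topological vector spaces has a saddle-value if one of the sets is compact.

When neither set is compact, one chooses a nonempty *test set* $M\subset C$ and considers

$$g_M(y):=\inf_{x\in M}F(x,y),\qquad D^M_\beta:=\{y\in D\mid g_M(y)\ge\beta\}.$$

Compactness of $D$ is then replaced by a coercivity condition such as one of the following:

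$(\mathrm Q_M)$ *$D^M_\beta$ is compact for some real $\beta<\eta$;*

$(\mathrm H_M)$ *$\eta$ is finite and $D^M_\eta$ is nonempty and compact.*

By upper semi-continuity, $(\mathrm Q_M)$ implies $(\mathrm H_M)$. Both conditions become weaker as $M$ grows.

Conditions of this kind occur with a singleton $M$ in Ekeland-Temam [6], Hartung [10] and Aubin-Ekeland [3], with a finite $M$ in Tuy [20], and with a compact convex $M$ in Ha [9] and Fan [7]. For convex-concave functions in finite dimension one may even take $M=C$ (Golshtein [8], Rockafellar [15]; see [13] for related results on quasisaddle functions).

Theorem 4 of [20] asserts that $M=C$ is allowed for every closed convex $D$ in a reflexive Banach space. According to it, a saddle-value exists if the maximizers of $g_C$ form a nonempty bounded set, or if $g_C(y)\to-\infty$ as $\|y\|\to\infty$. The proof, however, treats the unit sphere as weakly compact, and the assertion fails in infinite dimension. Let $C=D$ be the nonnegative cone of $\ell^2$, with unit vectors $e_j$, and let

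$$F(x,y)=\min\{1,y_1\}+\sum_{j,k}2^{-j-k}\operatorname{sgn}(k-j)\,x_jy_k .$$

If $y\ne0$, the double sum is negative at $x=e_j$ for large $j$, so $g_C(y)=-\infty$. Likewise $\sup_yF(x,y)=+\infty$ for $x\neq0$. Thus both envelopes are coercive, and yet $\eta=0$, $\gamma=1$.

This raises the question of how large the test set may be. The main result of this paper (Theorem 1) is that, for quasisaddle functions convex in $x$, condition $(\mathrm Q_M)$ gives a saddle-value for *every bounded* $M$, in an arbitrary Banach space $X$. Convexity can be relaxed to a uniform midpoint condition, and $D$ needs no linear structure.

We also answer the question completely when $D$ is a closed convex subset of a Banach space, with the weak topology, and $F$ is quasiconcave and u.s.c. in $y$ (Theorems 1-3). If $D$ is locally compact, every $M$ is allowed in all the cases of the table below. For every other $D$ the answer is as follows.

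| Class of functions, as regards $x$ | $(\mathrm Q_M)$ always gives $\eta=\gamma$ iff $M$ is | $(\mathrm H_M)$ always gives $\eta=\gamma$ iff $M$ is |
|---|---|---|
| convex, l.s.c. | bounded | relatively weakly compact |
| quasiconvex, l.s.c. | relatively weakly compact | relatively weakly compact |
| convex or quasiconvex, l.s.c. on segments | bounded and finite-dimensional | bounded and finite-dimensional |

For convex-concave functions on Banach spaces, Theorem 1 is close to the duality results based on the Robinson-Ursescu theorem [14], [21] and on convex series [12], and we claim no novelty for that case. Those arguments pass through conjugate functions, which are not available when $F$ is only quasiconcave in $y$. Infinite convex combinations also underlie minimax theorems of James-Simons type [16], [4], where suprema are assumed to be attained. Weak compactness is known to be necessary for certain bilinear minimax statements [16], and local compactness has a well-known role in the closedness of differences of convex sets [5], [1]. To our knowledge, neither Theorem 1 for quasiconcave functions nor the above classification has appeared before.

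## 2. The basic lemma

In this section and in Theorem 1, $D$ may be any nonempty Hausdorff space. We assume that $F$ is quasiconvex and l.s.c. in $x$, u.s.c. in $y$, and satisfies:

(I) *Any two points $y,y'\in D$ lie in a connected set $E\subset D$ such that $F(x,z)\ge\min\{F(x,y),F(x,y')\}$ for all $x\in C$, $z\in E$.*

This is quasiconcavity in the sense of Stachó's interval spaces [19]. For a quasisaddle function one takes $E=[y,y']$. Under (I), every intersection of sets of the form $D^M_\beta$ is closed and connected.

Convexity in $x$ will be used only through the following condition, a midpoint form of Simons' upward property [17]:

(U) *For all real $\beta<\alpha$ there is $\delta>0$ such that, for $a,b\in C$ and $y\in D$,*

$$F(a,y)\le\alpha+\delta,\quad F(b,y)\le\beta\quad\Longrightarrow\quad F\Big(\frac{a+b}2,\,y\Big)\le\alpha-\delta .$$

A function convex in $x$ satisfies (U) with $\delta=(\alpha-\beta)/3$. Unlike convexity, (U) is preserved when $F$ is composed with an increasing homeomorphism of $\mathbb R$. Note that $\delta$ may always be decreased.

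We need Tuy's theorem for compact spaces [20, Theorem 1] in the following form. *Let $A$ be convex, $L$ compact, and $F$ quasiconvex and l.s.c. in $x\in A$. Suppose that for each real $\alpha$ all finite intersections of the sets $\{y\in L\mid F(x,y)\ge\alpha\}$, $x\in A$, are closed and connected. Then $F$ has a saddle-value on $A\times L$.*

For $A\subset C$ write $\eta(A):=\sup_{y\in D}g_A(y)$.

**Lemma 1.** *Assume (U). Let $A\subset C$ be nonempty, bounded, closed and convex, and let $D^A_\beta$ be compact for some real $\beta<\eta(A)$. Then $\eta(A)$ is finite and attained, and*

$$\inf_{x\in A}\sup_{y\in D}F(x,y)=\eta(A).$$

*Proof.* Put $L=D^A_\beta$ and $\alpha=\eta(A)$. The function $g_A$ is u.s.c., never equals $+\infty$, and is less than $\beta$ outside the nonempty compact set $L$. Hence $\alpha$ is finite and is attained on $L$.

We first show that $A$ can be halved without losing the hypothesis.

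*Claim. For every $\varepsilon>0$ there are $a\in A$ and $\beta'<\alpha$ such that $A'=\frac12(a+A)$ satisfies*

$$D^{A'}_{\beta'}\subset L,\qquad \alpha\le\eta(A')\le\alpha+\varepsilon.\tag{2}$$

Take $\delta\le\varepsilon$ as in (U). Tuy's theorem on $A\times L$ gives $a\in A$ such that the open set

$$V=\{y\in D\mid F(a,y)<\alpha+\delta\}$$

contains $L$. Let $A'=\frac12(a+A)$, so that $a\in A'\subset A$. Put $\beta'=\alpha-\delta/2$ and $L'=D^{A'}_{\beta'}$.

If $y\in V\setminus L$, there is $b\in A$ with $F(b,y)<\beta$. By (U),

$$g_{A'}(y)\le F\Big(\frac{a+b}2,y\Big)\le\alpha-\delta<\beta',$$

so $y\notin L'$. Therefore $L'\cap V=L'\cap L$, and this set is both open and closed in $L'$. It contains every maximizer of $g_A$, because $g_{A'}\ge g_A$. Since $L'$ is connected, $L'\subset L$.

On $L'$ we now have $g_{A'}\le F(a,\cdot)<\alpha+\varepsilon$, while outside $L'$ we have $g_{A'}<\beta'$. This proves (2).

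By (2), the set $D^{A'}_{\beta'}$ is compact and $\beta'<\eta(A')$, so the Claim applies again to $A'$. Fix $\varepsilon>0$ and use the Claim successively with $\varepsilon/2,\varepsilon/4,\dots$. We obtain nonempty closed sets $A=A_0\supset A_1\supset\cdots$ with

$$\operatorname{diam}A_k=2^{-k}\operatorname{diam}A,\qquad \eta(A_k)<\alpha+\varepsilon .$$

As $X$ is complete, they have a common point $\bar x$. Given $y\in D$, choose $x_k\in A_k$ with $F(x_k,y)<\alpha+\varepsilon$. Then $x_k\to\bar x$, so $F(\bar x,y)\le\alpha+\varepsilon$ by lower semi-continuity. Since $y$ and $\varepsilon$ are arbitrary, $\inf_A\sup_DF\le\alpha$. The reverse inequality is trivial. □

**Remark 1.** The proof uses the connectedness of an *infinite* intersection of level sets. The $\alpha$-connectedness of [20], which concerns finite intersections, cannot replace (I).

To see this, let $C=\{x\in\ell^1\mid x\ge0,\ \|x\|=1\}$ and $D=\{tv\mid v\in C,\ 0\le t\le1\}$, with the norm topology. Set

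$$F(x,0)=0,\qquad F(x,tv)=t-2\sum_{j\ge k}x_jv_k\quad(t>0).$$

Then $F$ is continuous and affine in $x$, and u.s.c. in $y$. Since $g_C(tv)=t-2$ for $t>0$, we have $\eta=0$ and $D^C_{-1/2}=\{0\}$. Taking $y=e_k$ with $k$ large shows that $\gamma=1$.

Nevertheless $D^N_\alpha$ is connected for every finite $N$ and every $\alpha$. Indeed, $D^N_\alpha\setminus\{0\}$ is a continuous image of a convex set of pairs $(t,v)$. If $0\in D_\alpha^N$, then $\alpha\le0$, and $t_ke_k\in D^N_\alpha$ for large $k$ and suitable positive $t_k\to0$.

## 3. Minimax theorems

**Theorem 1.** *Let $C$ be a closed convex set in a Banach space and $D$ a Hausdorff space. Let $F$ be quasiconvex and l.s.c. in $x$, u.s.c. in $y$, and satisfy (I). Assume that, for some nonempty bounded $M\subset C$, one of the following holds:*

(a) *$F$ satisfies (U) and $(\mathrm Q_M)$;*

(b) *$F$ is convex in $x$ and $D^M_\beta$ is compact for every real $\beta$.*

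*Then*

$$\max_{y\in D}\inf_{x\in C}F(x,y)=\inf_{x\in C}\sup_{y\in D}F(x,y).$$

*Proof.* We may assume $\gamma>-\infty$. Let $\mathcal A$ be the family of bounded closed convex sets $A$ with $M\subset A\subset C$. It is directed by inclusion and covers $C$.

Lemma 1 applies to each $A\in\mathcal A$. In case (a), $D^A_\beta$ is a closed subset of $D^M_\beta$, and $\beta<\eta\le\eta(A)$. In case (b), the l.s.c. convex function $F(\cdot,y)$ has a continuous affine minorant, so $\eta(A)>-\infty$ and any real $\beta<\eta(A)$ will do. Hence

$$+\infty>\max_Dg_A=\inf_A\sup_DF\ge\gamma .$$

The sets $D^A_\gamma$, $A\in\mathcal A$, are thus nonempty, closed and directed downwards. They lie in $D^M_\gamma$, which is compact in both cases. So they have a common point $\bar y$, and $g_C(\bar y)\ge\gamma$. □

Without (U), or at the level $\eta$ itself, we have the following statement. It is essentially known (compare [7], [9] and [20, Theorem 2]), and we include a proof because it supplies the remaining positive entries of the table.

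**Theorem 2.** *Let $D$ be a convex set in a Hausdorff topological vector space. Let $F$ be quasiconcave and u.s.c. in $y$, quasiconvex in $x$, and l.s.c. in $x$ on every segment. Assume $(\mathrm H_M)$ and one of the following:*

(a) *$M$ is bounded and finite-dimensional;*

(b) *$M$ is relatively weakly compact and $F$ is l.s.c. in $x$;*

(c) *$D$ is locally compact.*

*Then $\eta=\gamma$.*

*Proof.* In cases (a) and (b), suppose $\eta<\alpha<\gamma$. Let $A$ be the closed convex hull of $M\cup N$, where $N\subset C$ is finite. By Krein's theorem $A$ is weakly compact. The lower level sets of $F(\cdot,y)$ in $A$ are convex and closed, hence weakly closed. (In case (a), use that a finite-dimensional convex set meeting every segment in a closed set is closed.) Sion's theorem gives

$$\eta(A)=\inf_A\sup_DF\ge\gamma>\alpha .$$

As $N$ varies, the sets $D^A_\alpha$ form a downward directed family of nonempty closed subsets of the compact set $D^M_\eta$. A common point gives $\eta\ge\alpha$, a contradiction.

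In case (c), take an open set $W\supset D^M_\eta$ with compact closure. Its boundary is compact and misses $D^M_\eta$, so it misses $D^N_\eta$ for some nonempty finite $N\subset M$. The connected set $D^N_\eta$ meets $W$, hence lies in $W$ and is compact. Now apply case (a) to $N$. □

## 4. Sharpness of the conditions

In this section $Y$ is a Banach space, and $D\subset Y$ is closed and convex and carries the weak topology. Continuity refers to the norm topologies. Continuous concave functions are weakly u.s.c.

**Theorem 3.** *Suppose that $D$ is not locally compact, and let $M\subset C$ be nonempty. In each of the following cases there is a function $F$, concave in $y$, with $\eta=0$, $1\le\gamma<+\infty$, and the stated properties.*

(i) *If $M$ is unbounded, $F$ is continuous, is convex in $x$, and satisfies $(\mathrm Q_M)$. If $M$ is infinite-dimensional, the same holds with continuity weakened to continuity in $y$ and continuity in $x$ on every segment.*

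(ii) *If $M$ is bounded but not relatively weakly compact, $F$ is continuous, is quasiconvex in $x$, and satisfies $(\mathrm Q_M)$.*

(iii) *If $M$ is bounded but not relatively weakly compact, $F$ is Lipschitz, is convex in $x$, and satisfies $(\mathrm H_M)$.*

*In (i) and (ii), moreover, $g_M=-\infty$ except at one point.*

Since $(\mathrm Q_M)$ implies $(\mathrm H_M)$, Theorems 1-3 establish the table in the Introduction. The proof needs two lemmas. The first is due to James [11], and the second also uses Mazur's construction of basic sequences (see [2]).

**Lemma 2.** *Let $M$ be a bounded set in a Banach space $Z$ that is not relatively weakly compact. Then there are points $a_k\in M$ and a bounded sequence $f_n\in Z^*$ such that $f_n(a_k)=0$ for $k<n$ and $f_n(a_k)\ge1$ for $k\ge n$.*

*Proof.* The weak\* closure of $M$ in $Z^{**}$ contains a point $\zeta$ with $d=\operatorname{dist}(\zeta,Z)>0$. For a finite-dimensional subspace $E\subset Z$, the norm of $\zeta$ on $E^\perp$ equals $\operatorname{dist}(\zeta,E)\ge d$. So we can choose inductively $f_n$ vanishing at $a_1,\dots,a_{n-1}$, with $\|f_n\|\le2/d$ and $\zeta(f_n)>1$, and then $a_n\in M$ with $f_i(a_n)>1$ for all $i\le n$. □

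**Lemma 3.** *Suppose that $0\in D$ and that $0$ has no compact neighbourhood in $D$. Then there are points $y_k\in D$ and a bounded sequence $s_n\in Y^*$ such that*

$$s_n(y_k)=0\quad(k<n),\qquad s_n(y_k)\ge1\quad(k\ge n),\tag{3}$$

*and the sets $P_n=\operatorname{conv}\{0,y_n,y_{n+1},\dots\}$ satisfy*

$$\bigcap_n\overline{P_n}=\{0\}.\tag{4}$$

*Proof.* Suppose first that some bounded subset of $D$ is not relatively weakly compact. Lemma 2 gives (3) with $(y_k)$ bounded. Let $y\in\bigcap_n\overline{P_n}$. The bounded sequence $(s_n)$ tends to $0$ pointwise on $P_1$, so $s_n(y)\to0$. Choose $z_n=\sum_{k\ge n}\lambda^n_ky_k\in P_n$ with $z_n\to y$. Then $\sum_k\lambda_k^n\le s_n(z_n)\to0$. Hence $z_n\to0$ and $y=0$.

Suppose now that all bounded subsets of $D$ are relatively weakly compact. Then every weakly closed neighbourhood of $0$ in $D$ is unbounded. Assume that $y_1,\dots,y_{k-1}$ have been chosen, let $E$ be their span, and put $\varepsilon=2^{-k-2}$. Take a finite subset $\Phi$ of the unit ball of $Y^*$ with $\max_{\varphi\in\Phi}\varphi(e)\ge(1-\varepsilon)\|e\|$ on $E$. Choose $y_k\in D$ with

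$$|\varphi(y_k)|\le1\quad(\varphi\in\Phi),\qquad\|y_k\|\ge2/\varepsilon .$$

Let $e\in E$ be a unit vector. If $|t|\ge\varepsilon$, the triangle inequality gives $\|e+ty_k\|\ge1$. If $|t|<\varepsilon$, testing with $\Phi$ gives $\|e+ty_k\|\ge1-2\varepsilon$. As $\prod_k(1-2^{-k-1})\ge\frac12$, every finite sum $z=\sum c_ky_k$ satisfies

$$\Big\|\sum_{k\le n}c_ky_k\Big\|\le2\|z\|\quad\text{for all }n.\tag{5}$$

Consequently $|c_k|\le4\|z\|/\|y_k\|\le2^{-k}\|z\|$. Thus $s_n(z)=\sum_{k\ge n}c_k$ defines a functional of norm at most $1$ on the span of the $y_k$. Its Hahn-Banach extension satisfies (3).

Finally, let $y\in\bigcap_n\overline{P_n}$ and $r>0$. Choose $e\in P_1$ within $r$ of $y$. Then choose $z\in P_n$ within $r$ of $y$, where $n$ exceeds all indices occurring in $e$. By (5), $\|e\|\le2\|e-z\|\le4r$. Hence $\|y\|\le5r$, which proves (4). □

*Proof of Theorem 3.* After a translation of $D$, Lemma 3 applies. Define

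$$p(y)=\min\{1,s_1(y)\},\qquad q(y)=\sum_n\frac{2^{-n}\operatorname{dist}(y,P_n)}{1+\max_{k\le n}\|y_k\|}.$$

Both functions are continuous, $p$ is concave and $q$ is convex. By (3) and (4),

$$p(0)=q(0)=0,\qquad q(y)>0\ \ (y\ne0),\qquad p(y_k)=1,\qquad q(y_k)\le2^{-k}.\tag{6}$$

(i) Let $\sigma$ be a linear functional on $X$ that is unbounded above on $M$. If $M$ is unbounded, the uniform boundedness principle provides a continuous one. If $M$ is infinite-dimensional, prescribe the values $1,2,\dots$ on a linearly independent sequence in $M$ and extend linearly. Put

$$F(x,y)=p(y)+\sup_{r\ge q(y)}\big(-r\sigma(x)-r^2\big)=p(y)+\frac{\sigma(x)^2}4-\Big[\Big(q(y)+\frac{\sigma(x)}2\Big)^+\Big]^2.$$

The first expression is convex in $x$. The second is concave in $y$ and has the required continuity.

We always have $F\ge p-\sigma q-q^2$, with equality when $\sigma(x)\ge0$. By (6) it follows that $g_M(y)=-\infty$ for $y\neq0$, that $g_C(0)=0$, and that $\sup_yF(x,y)\ge1$, with equality when $\sigma(x)\ge0$. Thus $\eta=0$, $\gamma=1$ and $D^M_{-1}=\{0\}$.

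For (ii) and (iii), apply Lemma 2 to $M$. Let $K=\sup_n\|f_n\|$ and

$$A_k=\operatorname{conv}\{a_k,a_{k+1},\dots\},\qquad d_k(x)=2K\operatorname{dist}(x,A_k).$$

The functions $d_k$ are convex, uniformly Lipschitz and nondecreasing in $k$. They are bounded on $M$ by a common constant $B$, and $d_k(a_N)=0$ for $k\le N$. Furthermore,

$$\text{for each }x\in X,\quad d_k(x)\ge1\ \text{ for all large }k.\tag{7}$$

This is clear if $d_1(x)\ge1$. Otherwise take $z\in A_1$ with $\|x-z\|<1/(2K)$. For large $k$ we have $f_k(z)=0$, while $f_k\ge1$ on $A_k$. So $\operatorname{dist}(z,A_k)\ge1/K$, and (7) follows.

(ii) The function $\tau=\sum_k2^{-k}d_k$ is continuous, convex and positive, and $\tau(a_N)\le2^{-N}B$. Put

$$F(x,y)=p(y)-\frac{q(y)}{\tau(x)}.$$

This is concave in $y$. Being a nondecreasing function of $\tau(x)$, it is quasiconvex in $x$. By (6), $F(x,0)=0$, $g_M(y)=-\infty$ for $y\ne0$, and $\sup_yF(x,y)=1$ for every $x$.

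(iii) We embed the game of naming the larger integer. Let $\Lambda$ be the set of finitely supported sequences $\lambda\ge0$ with $|\lambda|:=\sum\lambda_k\le1$, and write $y_\lambda=\sum\lambda_ky_k$. With $S=\sup_n\|s_n\|$, put

$$F(x,y)=\sup_{\lambda\in\Lambda}\Big[\sum_k\lambda_k\big(2d_k(x)-1\big)-(4BS+1)\|y-y_\lambda\|\Big].$$

This function is finite, Lipschitz and convex in $x$. It is concave in $y$, because the bracket is jointly concave in $(\lambda,y)$. We have $F(x,y_k)\ge2d_k(x)-1$, so $\gamma\ge1$ by (7). Also $F(a_1,\cdot)\le2B$, so $\gamma$ is finite. The choice $\lambda=0$ gives $g_C(0)\ge0$.

Fix $y\in D$ and $\varepsilon>0$, and take $z\in P_1$ with $\|y-z\|\le\operatorname{dist}(y,P_1)+\varepsilon$. Choose $N$ so large that $s_{N+1}(z)=0$. For every $\lambda\in\Lambda$, (3) gives

$$\sum_{k>N}\lambda_k\le s_{N+1}(y_\lambda-z)\le S\big(2\|y-y_\lambda\|+\varepsilon\big).$$

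Since $\sum_k\lambda_kd_k(a_N)\le B\sum_{k>N}\lambda_k$, we obtain

$$F(a_N,y)\le2BS\varepsilon-h(y),\qquad\text{where } h(y):=\inf_{\lambda\in\Lambda}\big(|\lambda|+\|y-y_\lambda\|\big).$$

Hence $g_M\le-h\le0$.

If $h(y)=0$, there are $\lambda^j\in\Lambda$ with $|\lambda^j|\to0$ and $y_{\lambda^j}\to y$. Deleting the first $n-1$ terms of each $y_{\lambda^j}$ does not change the limit. So $y\in\overline{P_n}$ for every $n$, and $y=0$ by (4). Therefore $\eta=0$ and $D^M_0=\{0\}$. □

## 5. Special cases

In the first two corollaries, $D$ is a closed convex subset of a reflexive Banach space. Its closed convex subsets are then weakly compact exactly when they are bounded.

**Corollary 1.** (Ekeland-Temam, refined) *Let $F$ be a quasisaddle function, convex in $x$. Suppose that for some nonempty bounded $M\subset C$ we have $\inf_{x\in M}F(x,y)\to-\infty$ as $y\in D$, $\|y\|\to\infty$. Then $F$ has a saddle-value.*

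*Proof.* Apply Theorem 1(b), with the weak topology on $D$. □

In particular, condition (Q) of [20], which is the case $M=C$, is sufficient whenever $C$ is bounded and $F$ is convex and l.s.c. in $x$. The space $X$ need not be reflexive.

**Corollary 2.** (Golshtein-Tuy, exact range) *The following are equivalent:*

(i) *every quasisaddle function on $C\times D$ for which $\eta$ is finite and $D^C_\eta$ is nonempty and bounded has a saddle-value;*

(ii) *every quasisaddle function on $C\times D$ for which $\eta$ is finite and $g_C(y)\to-\infty$ as $\|y\|\to\infty$ has a saddle-value;*

(iii) *$C$ is weakly compact or $D$ is weakly locally compact.*

*If lower semi-continuity in $x$ is required only on segments, as in [20], the equivalence holds with "$C$ is weakly compact" replaced by "$C$ is compact and finite-dimensional".*

*Proof.* The hypothesis in (ii) implies the one in (i), so (i) implies (ii). With $M=C$, Theorem 2 shows that (iii) implies (i), and parts (i) and (ii) of Theorem 3 show that (ii) implies (iii). □

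In finite dimension the test set can always be taken small.

**Corollary 3.** *Let $D\subset\mathbb R^n$ be closed and convex, and let $F$ be a quasisaddle function satisfying $(\mathrm H_C)$. Then $(\mathrm H_M)$ holds for some $M$ with at most $n+1$ points.*

*Proof.* Take a simplex containing $D^C_\eta$ in its interior, with facets $T_0,\dots,T_n$. If $T_i\cap D$ is nonempty, the maximum of $g_C$ on it is less than $\eta$. Sion's theorem then gives $x_i\in C$ with $F(x_i,\cdot)<\eta$ on $T_i\cap D$. For the other facets choose $x_i$ arbitrarily. With $M=\{x_0,\dots,x_n\}$, the closed convex set $D^M_\eta$ contains $D^C_\eta$ and misses the boundary of the simplex, so it is compact. □

The function $\langle x,y\rangle$ on $\mathbb R^n\times\mathbb R^n$ shows that $n$ points may not suffice.

The next corollary is the classical step on which the open mapping theorem rests.

**Corollary 4.** (Banach; see [12]) *Let $T:X\to Z$ be a bounded linear operator into a normed space, and let $C$ be bounded. Then every interior point $b$ of $\overline{T(C)}$ belongs to $T(C)$.*

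*Proof.* Let $D=Z^*$ with the weak\* topology, and $F(x,y)=\langle y,Tx-b\rangle$. For some $r>0$ we have $g_C(y)\le-r\|y\|$. Hence $\eta=0$, and $D^C_{-1}$ is compact by Alaoglu's theorem. Theorem 1 gives $x\in C$ with $\sup_yF(x,y)<+\infty$, which means $Tx=b$. □

## 6. Duality for infinitely many constraints

As an illustration, consider the convex program

$$v:=\inf\{f(y)\mid y\in D,\ h_i(y)\le0\ (i\in I)\}.\tag{8}$$

Here $D$ is a nonempty closed convex set in a Banach space $Y$, and $f:D\to\mathbb R$ is convex and l.s.c. The $h_i:Y\to\mathbb R$ are continuous convex functions with $\sup_i|h_i(y)|<\infty$ for each $y$. Let $C$ be the nonnegative cone of $\ell^1(I)$, and put

$$L(y,x)=f(y)+\sum_ix_ih_i(y)\quad(x\in C),\qquad \pi(y)=\sup_i\max\{h_i(y),0\}.$$

A singleton test set would require one of the Lagrangians $L(\cdot,x)$ to have a compact level set. Theorem 1 requires this only of a penalty function.

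**Corollary 5.** *Suppose that $\{y\in D\mid f(y)+\rho\,\pi(y)\le c\}$ is weakly compact for some $\rho>0$ and some real $c>v$. Then (8) has an optimal solution and*

$$v=\sup_{x\in C}\inf_{y\in D}L(y,x).$$

*Proof.* The function $\pi$ is finite, convex and l.s.c. on a Banach space, hence continuous. For $x\in C$, the finite convex function $\sum x_ih_i$ is majorized by $\|x\|\pi$, so it is continuous too. Thus $F(x,y)=-L(y,x)$ is continuous and affine in $x$, and concave and weakly u.s.c. in $y$.

The function $g_C$ equals $-f$ at feasible points and $-\infty$ elsewhere, so $\eta=-v$. For $M=\{x\in C\mid\|x\|\le\rho\}$ we have $g_M=-(f+\rho\pi)$. Hence $(\mathrm Q_M)$ holds with $\beta=-c$, and Theorem 1(a) applies. □

For example, let $D=Y=\ell^2$, and let $(u_i)$ be a sequence of finitely supported unit vectors that is dense in the unit sphere. Let $w$ be a unit vector with infinite support, and take

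$$f(y)=\langle w,y\rangle,\qquad h_i(y)=\langle u_i,y\rangle-1 .$$

Then $v=-1$ and $f(y)+2\pi(y)\ge\|y\|-2$, so there is no duality gap.

Here $\inf_yL(y,x)=-\infty$ unless $\sum x_iu_i=-w$. In that case the infimum is $-\|x\|$, which is less than $-1$ because no $u_i$ equals $-w$. Every finitely supported multiplier therefore gives $-\infty$, so completeness of $C$ cannot be dropped from Theorem 1.

Moreover, no relatively weakly compact test set $M$ covers this example. By Schur's theorem, the closed convex hull $A$ of such an $M$ is norm compact. Hence $\max_{x\in A}\inf_yL(y,x)<-1$, and Sion's theorem gives $y^0$ with $\sup_{x\in A}L(y^0,x)<-1$. The vectors $w+\sum x_iu_i$, $x\in A$, form a compact subset of $\ell^2$, so their $n$-th coordinates tend to $0$ uniformly. Consequently $D^M_\eta$ contains points $y^0+t_ne_n$ with $t_n\to\infty$, and both $(\mathrm H_M)$ and $(\mathrm Q_M)$ fail.
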